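\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\OUT}{\mathrm{OUTER}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Optimal Rates for Lifted Hypertree-Reweighted Bounds\\ on Dense Relational Models of a Single Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the lifted tree-reweighted bound on the log-partition function can be improved by replacing trees with wider structures. We consider relational models whose predicates all take $r$ distinct arguments, with weights scaled so that the energy per variable is a fixed bounded function, on a sufficiently large domain. For every such model, hypertrees of width $w$ give a lifted convex upper bound with error $O(w^{-1/r})$ per variable, where the constant depends on the model. For one explicit pairwise model, every distribution over such hypertrees has error $\Omega(w^{-1/r})$, even over the exact marginal polytope. The obstacle is the junction-tree property. If each variable may instead be conditioned on any $w$ earlier variables, the optimal worst-case rate is $\Theta(1/w)$ at every arity. For dense random graph models, error $\varepsilon$ can therefore require treewidth of order $\varepsilon^{-2}$, although order $\varepsilon^{-1}$ parents per variable suffice.
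\end{abstract}

\section{Introduction}

A variational upper bound on the log-partition function has two sources of error: the relaxation of the marginal polytope and the approximation of the entropy. Bui, Huynh and Sontag \cite{BHS} showed that on symmetric models the tree-reweighted (TRW) bound \cite{WJW} collapses to a small convex program. They also showed that symmetry can make the first source of error cheap to reduce, because consistency on a large exchangeable cluster needs few lifted variables. Their entropy approximation is still built from trees, and they point out that it can leave an error after the polytope has been made exact.

The standard remedy is to reweight hypertrees, that is, junction trees of larger width \cite{WJW}. A more general one is to reweight arbitrary conditional entropy decompositions \cite{GJ}. Both are convex, and both can be lifted by the argument of \cite{BHR,BHS}. Later work has lifted other free energies and decomposition bounds \cite{MK,GI}, and has optimized TRW over the exact polytope \cite{KLS}. To our knowledge, the accuracy that a given width can buy on a relational model has remained unknown.

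In this paper we answer this question for dense models of a single arity $r$. These are models with no evidence, in which every predicate takes $r$ distinct arguments and the weights are scaled so that energy and entropy have the same order. With scaled weights, they include the Complete-Graph and Clique-Cycle models of \cite{BHS} ($r=1$), and the exponential random graph model used there for protein interactions ($r=2$). For a fixed model and a large domain, we show that the optimal worst-case error per variable is (1) $\Theta(w^{-1/r})$ for hypertrees of width $w$, (2) $\Theta(1/w)$ for decompositions with $w$ parents per variable, and (3) $\Theta(1/k)$ for decompositions whose terms each involve $k$ constants. The upper bounds are attained by lifted convex programs whose dimension does not depend on the domain size. The lower bounds hold over the exact marginal polytope, so no further constraints can overcome them.

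The lower bound for hypertrees comes from a limit on data movement. In our hard model, predicting an edge of a random graph requires many other edges at both of its endpoints. A junction tree introduces each variable once and cannot recover a variable that it has dropped. We show that it then supplies only $O(\sqrt w)$ such edges at the worse endpoint, on average.

For the upper bounds we construct a predictor for one variable from the others. A bounded number of gradient steps, followed by one reflection, gives a predictor whose resulting bound does not exceed the mean-field value. This predictor has a bounded unbiased estimator that reads a bounded expected number of variables. Averaging $\Theta(w)$ estimates leaves an error of order $1/w$. A recursive design then fits these computations into a hypertree of optimal width. The supplementary material contains the proofs omitted from the main text.

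\section{Background}

We first fix the class of models. Take a finite set of predicates, each with $r\ge1$ distinct arguments; some may be declared symmetric. A \emph{world} on a finite set of constants assigns a truth value to every ground atom. Let $\Omega$ be the set of worlds on $[r]=\{1,\dots,r\}$. A \emph{block} is a set $e$ of $r$ constants. We group the atoms whose argument set is $e$ into one variable $X_e\in\Omega$. A world on $[n]$ consists of $N=\binom nr$ such variables. With one symmetric predicate, each variable is a single binary atom.

If $y$ is a world on $V$ and $a:V'\to V$ is any map, we write $y^a$ for the world on $V'$ in which an atom is true exactly when $a$ is injective on its arguments and its image is true in $y$. A \emph{potential} is a real function $\phi$ on the worlds on $[v]$, for some $v>r$. For $n\ge v$ it defines
\begin{equation}
\Pr(x)=\exp\{\theta(x)-A_n\},\qquad \theta(x)=N\,\E_a\,\phi(x^a),
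\end{equation}
where $a:[v]\to[n]$ is a uniformly random injection. In Markov logic terms, formulas are grounded on distinct constants, and a formula with $j$ logical variables has weight of order $n^{r-j}$. Averaging $\phi$ over the permutations of $[v]$ does not change the model. The potential stays fixed as $n$ grows, and all logarithms are natural.

The log-partition function satisfies $A_n=\max_\mu\{\E_\mu\theta+H(\mu)\}$. For a directed acyclic graph (DAG) $D$ on the blocks, the chain rule gives
\[
H(\mu)\le H_D(\mu):=\sum_e H_\mu(X_e\mid X_{\pa(e)}),
\]
and $H_D$ is concave \cite{GJ}. The \emph{family} of $e$ is $\{e\}\cup\pa(e)$. We say that $D$ has \emph{width} $w$ if every block has at most $w$ parents, and \emph{span} $k$ if every family involves at most $k$ constants. We call $D$ a \emph{hypertree} if, in some topological order, every nonempty parent set is contained in the family of an earlier block. This is the running intersection property. The entropy of any junction tree of treewidth $w$ is $H_D$ for a hypertree of width $w$.

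For a distribution $\rho$ over DAGs and an outer bound $\OUT$ on the true marginals,
\begin{equation}\label{eq:B}
A_n\le B(\rho)=\sup_{\tau\in\OUT}\ \E_\tau\theta+\E_{D\sim\rho}H_D(\tau).
\end{equation}
The \emph{error} of this bound is $(B(\rho)-A_n)/N$. TRW corresponds to $\rho$ supported on spanning trees, which are hypertrees of width $1$.

Several guarantees for bounds of this kind are known. Cosson and Shah \cite{CS} bound the approximation ratio of TRW in terms of the underlying graph. Risteski \cite{Ris} and Jain, Koehler and Risteski \cite{JKR} condition all variables on a common set of $w$ variables, which gives a hypertree of width $w$. For an Ising model with interaction matrix $J$, the error per variable in \cite{JKR} is $O(\|J\|_F/\sqrt w+w/N)$. On our hard model $\|J\|_F$ has order $n^{(r-1)/2}$, so this gives $O(w^{-1/2})$ when $r=1$ and no guarantee at bounded width when $r\ge2$.

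Another route is to cover the variables by cliques on $k$ constants, as in fractional covering bounds \cite{HPS}, and to apply mean-field estimates \cite{CD,Eld,Aug} inside each clique. For random graph models, Augeri's theorem \cite{Aug} and Eldan's estimate for subgraph counts \cite{Eld} give error $O(k^{-1/2})$ in this way, which is $O(w^{-1/4})$ in terms of width. We improve this to $O(w^{-1/2})$ for hypertrees and $O(1/w)$ for DAGs, and show that both rates are optimal.

\section{Lifted Decomposition Bounds}

For $v\le K\le n$, let $\OUT_K$ consist of all collections of distributions, one on the worlds of each $K$-subset of $[n]$, that agree on overlaps. It can be used in (\ref{eq:B}) when the DAGs have span $K$.

Call $\rho$ \emph{symmetric} if it is invariant under renaming the constants. In that case the objective in (\ref{eq:B}) is concave and invariant, so averaging a feasible point over all renamings cannot lower its value. This is the lifting argument of \cite[Theorem 1]{BHS}. An invariant point of $\OUT_K$ is a single distribution $\tau$ on the worlds on $[K]$ that is \emph{exchangeable}, meaning invariant under permutations of $[K]$. The dimension of the lifted program is therefore independent of $n$.

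\begin{thm}\label{thm:main}
Fix $r\ge1$. For $w\ge1$ and $k\ge r$, consider the following classes and rates.
\[
\begin{array}{l|c}
\text{class}&\text{rate }\epsilon\\\hline
\text{hypertrees of width }w&w^{-1/r}\\
\text{DAGs of width }w&1/w\\
\text{DAGs of span }k&1/k
\end{array}
\]
\begin{enumerate}
\item[(i)] For every potential $\phi$ of arity $r$ there is a constant $C$ with the following property. For each class, and all $n$ sufficiently large in terms of $\phi$ and the class, some symmetric $\rho$ supported on the class has error at most $C\epsilon$. This holds over $\OUT_K$ for a $K$ that does not depend on $n$.
\item[(ii)] There is a potential $\phi^*$, with one symmetric predicate and only pairwise interactions, and there are $c,C'>0$ depending only on $r$, with the following property. For each class and every $n\ge2r$, every $\rho$ supported on the class has error at least $c\epsilon-C'/n$. This holds over every outer bound, including the exact marginal polytope.
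\end{enumerate}
\end{thm}

We prove (ii) in Section \ref{sec:lower}. Part (i) is proved for DAGs in Section \ref{sec:predict} and for hypertrees in Section \ref{sec:hyper}.

\section{Lower Bounds}\label{sec:lower}

\subsection{A Hard Pairwise Model}

Take one symmetric predicate and write its atoms as spins $\sigma_e\in\{-1,1\}$. For $J\subseteq[r-1]$ let $e_J=J\cup\{r+i:i\in[r]\setminus J\}$. With $v=2r$ and $\kappa=r/2-1/4$, define
\begin{equation}
\phi^*=\kappa\sum_{J\subseteq[r-1]}(-1)^{r-1-|J|}\,\sigma_{[r]}\,\sigma_{e_J}.
\end{equation}

\begin{example}
For $r=1$ we have $\phi^*=\frac14\sigma_1\sigma_2$, a weakly attractive Ising model on the complete graph. For $r=2$ we have $\phi^*=\frac34\sigma_{12}(\sigma_{14}-\sigma_{34})$. Up to lower-order terms, this random graph model rewards the variance of the degrees.
\end{example}

The weight $\kappa$ is too small to change the log-partition function at leading order.

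\begin{lem}\label{lem:logZ}
For $\phi^*$ we have $A_n/N\le\ln2+C'/n$, where $C'$ depends only on $r$.
\end{lem}

The bound (\ref{eq:B}) is larger because a decomposition overlooks some of the entropy lost to weak hidden structure. A \emph{facet} of a block is one of its $(r-1)$-subsets. Define the \emph{exposure} of a block, and of a DAG, by
\[
d(e)=\min_{S\text{ a facet of }e}\bigl|\{e'\in\pa(e):S\subset e'\}\bigr|,
\qquad d(D)=\frac1N\sum_e d(e).
\]

\begin{lem}\label{lem:plant}
For every $d\ge0$ there is a distribution $\mu$ on the worlds on $[n]$ such that, for the potential $\phi^*$ and every DAG $D$ with $d(D)\le d$,
\[
\frac{\E_\mu\theta+H_D(\mu)}N\ \ge\ \ln2+\frac1{128(d+r^4)}.
\]
\end{lem}

Both lemmas are proved in the supplementary material. The distribution $\mu$ hides a random sign at each facet and biases each spin by $\delta$ times the sum of its $r$ signs. This gains energy $\kappa\delta^2$ per block. Each sign that the parents reveal costs about $\delta^2/2$ in entropy. When $\delta^2d$ is small, one sign stays almost hidden, and the net gain is about $\delta^2/4$.

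\subsection{Exposure of Hypertrees}

A DAG of width $w$ has exposure at most $w$, and one of span $k$ has exposure at most $k$. For hypertrees we prove a stronger bound. It combines the segmentation method of Hong and Kung \cite{HK} with a hypergraph form of an inequality of Chiba and Nishizeki \cite{CN}.

\begin{lem}\label{lem:exposure}
Every hypertree $D$ of width $w\ge1$ has $d(D)\le12r^2w^{1/r}$.
\end{lem}

\begin{proof}
For a set $V$ of blocks, let $\deg_V(S)$ count the members of $V$ that contain the $(r-1)$-set $S$. We first show that
\begin{equation}\label{eq:CN}
\sum_{e\in V}\ \min_{S\text{ a facet of }e}\deg_V(S)\le r^2|V|^{1+1/r}.
\end{equation}
Let $V'\subseteq V$ be nonempty, with least positive degree $d$. Start from an ordering of a block of $V'$ and replace its coordinates one at a time, each time staying in $V'$. Every replacement has at least $d$ choices, counting the current value, and different choices give different final tuples. Thus $d^r\le r!\,|V'|$, and $d\le r|V|^{1/r}$.

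Starting from $V$, repeatedly choose a set $S$ of least positive degree, assign to $S$ the remaining blocks that contain it, and delete them. Each $S$ is chosen at most once and receives at most $r|V|^{1/r}$ blocks. The left side of (\ref{eq:CN}) is therefore at most $r|V|^{1/r}\sum_S\deg_V(S)$, which equals the right side.

Now consider $D$; we may assume $w\le N$. Attach each block with parents to an earlier block whose family contains them. Attach the other blocks to an extra root node with empty family. This gives a rooted tree with $N$ edges. Cut a depth-first walk around it into at most $\lceil2N/w\rceil\le3N/w$ segments of at most $w$ nodes each.

The nodes of a segment form a connected subtree. By induction downward from its top node, all their families lie in the set $V$ formed by the blocks of the segment and the DAG parents of the top node. We have $|V|\le2w$. By (\ref{eq:CN}), the exposures of the blocks in the segment sum to at most $r^2(2w)^{1+1/r}\le4r^2w^{1+1/r}$. Every block lies in some segment, so summing over segments proves the lemma.
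\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Apply Lemma \ref{lem:plant} with $d=12r^2w^{1/r}$, $d=w$ or $d=k$. The marginals of $\mu$ belong to every outer bound. Average over $D\sim\rho$ and subtract the estimate of Lemma \ref{lem:logZ}.
\end{proof}

The case $w=1$ shows that lifted TRW has a positive error per variable on $\phi^*$ for large $n$, whatever edge appearance probabilities and valid constraints are used.

\section{Predicting a Block from Few Others}\label{sec:predict}

We now fix an arbitrary potential $\phi$, and assume without loss of generality that it is invariant under permutations of $[v]$. Constants in this section and the next depend only on $\phi$, together with its predicates and $v$.

A \emph{pattern} is a set of blocks built from a root block $[r]$ by a sequence of steps. A step chooses a block already present, adjoins $v-r$ fresh constants, and adds all blocks on the resulting $v$ constants. The \emph{size} of the pattern is the number of steps. For an exchangeable $\tau$ on enough constants, let $h_\Gamma(\tau)$ be the conditional entropy of the root variable given the other variables of the pattern $\Gamma$. It does not depend on where the pattern is placed.

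\begin{thm}\label{thm:predict}
There is a constant $C_0$ such that for every integer $s\ge1$ there is a distribution $\pi_s$ on patterns of size at most $s$ with the following property. For every $K\ge r+s(v-r)$, every exchangeable $\tau$ on $[K]$, and every $n\ge v$,
\[
\E_\tau\phi+\E_{\Gamma\sim\pi_s}h_\Gamma(\tau)\le\frac{A_n}N+\frac{C_0}s .
\]
\end{thm}

The proof has two parts. We first find a predictor that has no error when it may take exact averages over the whole world. We then estimate this predictor by sampling. For blocks without useful parents we will use the trivial estimate
\begin{equation}\label{eq:trivial}
\E_\tau\phi+\ln|\Omega|\le A_n/N+2\|\phi\|_\infty .
\end{equation}

\subsection{A Predictor of Bounded Depth}

Let $y\sim\tau$, and let $b$ be an independent uniform element of $[K]^r$, with repetitions allowed. A \emph{field} is a function $u(y,b)\in\R^\Omega$ such that $u(y,b\circ\pi)(\omega^\pi)=u(y,b)(\omega)$ for every permutation $\pi$ of $[r]$. We use the inner product
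\[
\ip u{u'}=\E\sum_\omega u(y,b)(\omega)\,u'(y,b)(\omega)
\]
and its norm. We write $\|u\|_\infty$ for the largest absolute value of an entry. A field is \emph{centered} if its coordinates always sum to zero, and it is a \emph{probability field} if its values are probability vectors. Let $x$ be the probability field for which $x(y,b)$ is the point mass at $y^b$.

For an $r$-set $I\subseteq[v]$, write $a_I$ and $z_I$ for the restrictions to $I$ of a tuple $a\in[K]^v$ and of a world $z$ on $[v]$. Here $I$ is identified with $[r]$ in increasing order. With $a$ uniform in $[K]^v$, put
\[
f(u)=\E\sum_z\phi(z)\prod_Iu(y,a_I)(z_I),\qquad \Phi(q)=f(q)+\E H(q(y,b)).
\]
Let $\psi$ be the supremum of $\Phi$ over probability fields. This is a mean-field value, and
\begin{equation}\label{eq:psi}
\psi\le A_n/N\qquad(n\ge v).
\end{equation}
To see this, draw $y$, give the $n$ constants independent uniform labels in $[K]$, and draw the blocks independently from $q$ evaluated at their labels. The resulting world has expected energy $Nf(q)$ and entropy at least $N\,\E H(q(y,b))$.

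By the symmetry of $\phi$, the gradient $\nabla f(u)$ along centered directions is obtained by centering the field
\begin{equation}\label{eq:grad}
(y,b,\omega)\longmapsto\binom vr\sum_{z:\,z_{[r]}=\omega}\phi(z)\;
\E\Bigl[\prod_{I\ne[r]}u(y,a_I)(z_I)\Bigm|y,\ a_{[r]}=b\Bigr].
\end{equation}
Its derivative $\nabla^2f(u)$ is a self-adjoint operator on centered fields.

A predictor is a centered field $\lambda$ of logits, and it predicts $\mathrm{softmax}(\lambda)$. With $\Lambda(\lambda)=\ln\sum_\omega e^{\lambda(\omega)}$, the energy plus the log loss of the predictor is
\[
F(\lambda)=f(x)+\E\Lambda(\lambda)-\ip\lambda x .
\]
We want $F(\lambda)\le\psi$. Our starting point $\lambda_0=\nabla f(x)$ is the analogue of the pseudo-likelihood predictor \cite{Bes}, which is also central in \cite{CD}. We improve it by a descent in the spirit of \cite{FK}. Given $\lambda_t$, set $q=\mathrm{softmax}(\lambda_t)$ and $\Delta=x-q$, and let
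\begin{equation}\label{eq:iter}
g_t=\int_0^1\Bigl(\nabla f(q+\alpha\Delta)+\bigl[\nabla^2f(q+\alpha\Delta)\bigr]^2\Delta\Bigr)\,d\alpha,
\qquad \lambda_{t+1}=(1-\eta)\lambda_t+\eta g_t .
\end{equation}

\begin{lem}\label{lem:descent}
There are constants $\eta\in(0,1]$ and $c_1>0$, independent of $K$ and $\tau$, such that whenever $F(\lambda_t)\ge\psi$,
\[
F(\lambda_t)-F(\lambda_{t+1})\ge c_1\bigl(F(\lambda_t)-\psi+\|\lambda_t-\lambda_0\|^2\bigr).
\]
\end{lem}

\begin{proof}
See the supplementary material.
\end{proof}

The term $F(\lambda_t)-\psi$ gives only geometric convergence, and the cost of sampling grows with the depth. The term $\|\lambda_t-\lambda_0\|^2$ lets us finish exactly at a bounded depth.

\begin{lem}\label{lem:finite}
Let $T=\lceil2/c_1\rceil$. At least one of the fields $\lambda_t$ and $2\lambda_t-\lambda_0$, for $0\le t\le T$, satisfies $F\le\psi$.
\end{lem}

\begin{proof}
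Suppose that $F(\lambda_t)>\psi$ for all $t\le T$, and let $G=F(\lambda_0)-\psi$. The total decrease over $T$ steps is less than $G$. By Lemma \ref{lem:descent}, some $t<T$ satisfies
\[
F(\lambda_t)-\psi+\|\lambda_t-\lambda_0\|^2<G/2 .
\]
The Hessian of $\Lambda$ is at most the identity, so $F(\lambda+u)+F(\lambda-u)\le2F(\lambda)+\|u\|^2$. Taking $\lambda=\lambda_t$ and $u=\lambda_t-\lambda_0$ gives
\[
F(2\lambda_t-\lambda_0)-\psi\le2(F(\lambda_t)-\psi)+\|\lambda_t-\lambda_0\|^2-G<0.\qedhere
\]
\end{proof}

\subsection{Estimating the Predictor}

Call a scalar function $u(y,b)$, defined for all $K$, \emph{local} if there are a random pattern $\Gamma$ and a random function $\hat u$ of the variables of $\Gamma$ with the following properties.
\begin{itemize}
\item The law of $(\Gamma,\hat u)$ does not depend on $K$, $y$ or $b$.
\item The size of $\Gamma$ has finite second moment, and $|\hat u|$ is bounded by a constant.
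\item If $a$ labels the root by $b$ and the fresh constants independently and uniformly in $[K]$, then $\E\,\hat u(y^a)=u(y,b)$ for every $y$ and $b$.
\end{itemize}
Call $u$ \emph{blind} if, in addition, $\hat u$ does not read the root variable.

\begin{lem}\label{lem:local}
Every coordinate of each of the fields in Lemma \ref{lem:finite} is blind.
\end{lem}

The proof uses Bernoulli factories \cite{KO} to handle the softmax. To obtain Theorem \ref{thm:predict}, we join $\Theta(s)$ independent estimator patterns at a common root and average their outputs. The average has mean squared error $O(1/s)$. Placing the patterns on distinct constants adds a bias of $O(1/K)$. Since log loss is smooth in the logits, it increases by $O(1/s)$. The supplementary material gives both proofs in full.

\subsection{Decompositions with Few Parents}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) for DAGs]
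Reserve $s(v-r)$ constants as \emph{anchors}, and draw $\Gamma\sim\pi_s$. Blocks that contain an anchor get no parents. For any other block $e$, place $\Gamma$ with its root on $e$ and its fresh constants on distinct anchors, and let the non-root blocks be the parents of $e$. Every parent contains an anchor, so the graph is acyclic. It has width $s\binom vr$ and span $K=r+s(v-r)$. Apply a uniformly random renaming, and let $\rho$ be the law of the result.

The blocks that contain an anchor form an $O(s/n)$ fraction of all blocks. We use (\ref{eq:trivial}) for them and Theorem \ref{thm:predict} for the others. The lifted program over $\OUT_K$ then has error $O(1/s+s/n)$. Choose $s$ as large as the prescribed width or span allows, and take $n\ge s^2$. If even $s=1$ is not allowed, then $w$ or $k$ is bounded, and the empty DAG with $K=v$ suffices by (\ref{eq:trivial}).
\end{proof}

\section{Hypertrees of Optimal Width}\label{sec:hyper}

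The DAGs above use each anchor block in many unrelated families, which a hypertree cannot do. In a hypertree, new anchors must be brought in repeatedly, and their own blocks are poorly predicted at first. We control this cost by adding anchors at geometrically growing scales. Few blocks are introduced while few anchors are available.

Consider constants divided into $v$ parts. Call a block \emph{transversal} if its constants lie in different parts.

\begin{lem}\label{lem:embed}
Let $U$ contain at least $s\ge1$ constants from each part, and let $e$ be a transversal block disjoint from $U$. Suppose that $\pa(e)$ contains all transversal blocks inside $e\cup U$ that meet $U$. Then every exchangeable $\tau$ on all the constants satisfies
\[
\E_\tau\phi+H_\tau(X_e\mid X_{\pa(e)})\le A_n/N+C_0/s .
\]
\end{lem}

\begin{proof}
Given a pattern of size at most $s$, place its root on $e$. At each step the chosen block is transversal. Place the $v-r$ fresh constants on unused elements of $U$, one in each part that this block misses. This uses at most $s$ constants from each part, and all non-root blocks land in $\pa(e)$. Hence $H_\tau(X_e\mid X_{\pa(e)})\le h_\Gamma(\tau)$ for every such pattern. There are at least $r+vs$ constants, so Theorem \ref{thm:predict} applies.
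\end{proof}

Fix a prime $p\ge v$. For $\ell\ge0$ and $0\le j\le\ell$, define
\[
s_j=p^{rj},\qquad s=s_\ell,\qquad n_\ell=s,\qquad n_j=s_j+p\,n_{j+1}\quad(j<\ell).
\]
Then $sp^{\ell-j}\le n_j\le2sp^{\ell-j}$. Let $\mathcal G$ be the set of transversal blocks on $v$ parts of size $n_0$, and let $K=vn_0$.

\begin{lem}\label{lem:gadget}
There is a hypertree on $\mathcal G$ of width $O(s^r)$ such that every exchangeable $\tau$ on its $K$ constants satisfies
\[
\E_\tau\phi+\frac1{|\mathcal G|}\sum_{e\in\mathcal G}H_\tau(X_e\mid X_{\pa(e)})\le\frac{A_n}N+O(1/s).
\]
\end{lem}

\begin{proof}
We build a tree of cells. In each part $i$, a cell at depth $j$ has a \emph{live} set $P_i$ of size $n_j$ and a disjoint set $U_i$ of $s_0+\dots+s_{j-1}$ inherited anchors. The root cell has all constants live. Each cell chooses new anchors $U_i'\subseteq P_i$ with $|U_i'|=s_j$. Write $P$, $U$ and $U'$ for the unions over $i$. The cell \emph{owns} the transversal blocks inside $P$ that meet $U'$. It \emph{inherits} the transversal blocks inside $P\cup U$ that meet $U$. Its \emph{bag} consists of the owned and inherited blocks.

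If $j<\ell$, split each $P_i\setminus U_i'$ into $p$ pieces of size $n_{j+1}$, indexed by $\mathbb F_p$. For each polynomial $\chi$ over $\mathbb F_p$ of degree less than $r$, create a child. In part $i$, its live set is piece $\chi(i)$ and its inherited anchors are $U_i\cup U_i'$. Prescribed values at $r$ distinct points determine exactly one $\chi$. So each transversal block inside $P\setminus U'$ is live in exactly one child. At depth $\ell$ we have $U'=P$. Thus every block of $\mathcal G$ is owned by exactly one cell.

Order the cells by depth, and order the blocks owned by each cell arbitrarily. The parents of a block are the blocks inherited by its cell and the earlier blocks owned by that cell. The family of the last block of a cell is its whole bag, and this bag contains everything that its children inherit. We have therefore defined a hypertree. A cell at depth $j$ has $O(s_j)$ anchors and $O(n_j)$ constants, and each block in its bag contains an anchor. The bag thus has size
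\[
O(s_jn_j^{r-1})=O(s^rp^{-(\ell-j)})=O(s^r).
\]

Finally, define the excess of a block to be $\E_\tau\phi+H_\tau(X_e\mid X_{\pa(e)})-A_n/N$. A block owned at depth $j\ge1$ has excess at most $C_0/s_{j-1}=O(1/s_j)$ by Lemma \ref{lem:embed}. The bound $O(1/s_j)$ also holds at depth $0$, by (\ref{eq:trivial}). Cells at the same depth have disjoint sets of live blocks, and a cell at depth $j$ owns at most a fraction $rs_j/n_j$ of its live blocks. The average excess is therefore at most
\[
\sum_{j=0}^\ell\frac{rs_j}{n_j}\,O(1/s_j)=O\Bigl(\sum_{j=0}^\ell\frac1{sp^{\ell-j}}\Bigr)=O(1/s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) for hypertrees]
Bounded $w$ is covered by the empty DAG and (\ref{eq:trivial}). Otherwise choose the largest $\ell$ for which the width bound of Lemma \ref{lem:gadget} is at most $w$. Successive values of $s$ differ by the constant factor $p^r$, so $1/s=O(w^{-1/r})$.

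We use the following theorem of Frankl, R\"odl and Pippenger \cite{FR,PS}. In a sequence of regular hypergraphs with fixed edge size, whose degrees tend to infinity and whose maximum pair degrees are negligible compared with their degrees, there are matchings that cover all but a vanishing fraction of the vertices.

Apply it to the hypergraph whose vertices are the blocks on $[n]$ and whose edges are the copies of $\mathcal G$. This hypergraph is regular by symmetry, with degree $\Theta(n^{K-r})$. Two distinct blocks involve at least $r+1$ constants, so they lie in $O(n^{K-r-1})$ copies. Hence, for fixed $w$, block-disjoint copies of $\mathcal G$ cover all but $o(N)$ blocks.

Put the hypertree of Lemma \ref{lem:gadget} on each copy, and give the uncovered blocks no parents. The result is a hypertree of width $w$ and span $K$. Let $\rho$ be the law of a uniformly random renaming of it. By Lemma \ref{lem:gadget} and (\ref{eq:trivial}), the lifted program over $\OUT_K$ has error $O(1/s)+o(1)$. This is $O(w^{-1/r})$ for large $n$.
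\end{proof}

\section{Discussion and Conclusion}

For dense models of a single arity, lifted reweighted bounds can be made arbitrarily accurate at a width that does not depend on the domain size. Theorem \ref{thm:main} gives the exact order of that width in the worst case: $\varepsilon^{-r}$ for hypertrees and $\varepsilon^{-1}$ for general decompositions. The two orders agree for unary predicates. For binary and higher-arity predicates, the junction-tree property has a polynomial cost that no tightening of the polytope can recover.

Our results have three limitations. First, the upper bounds assume a fixed potential, and their constants grow very quickly with its magnitude. They give no uniform guarantee for unscaled weights or hard constraints, and we make no claim about performance at small widths. Second, we do not treat models that mix arities. An atom of lower arity is relevant to many blocks at once, and our hypertree construction has no way to keep it available to all of them. Third, the separation concerns the entropy approximation. Our DAG bound of width $w$ uses consistency on $K=O(w)$ constants, and the direct description of that relaxation has $2^{O(w^r)}$ variables. It is open whether a relaxation with $2^{O(w)}$ variables attains error $O(1/w)$ when $r\ge2$. The repeated patterns in our predictor suggest that counting variables, like those of \cite{BHS}, may help with this question.

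\clearpage
\section*{Supplementary Material}

We give (1) the two estimates for the hard model, (2) the descent inequality, and (3) the sampling arguments that complete Theorem \ref{thm:predict}.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:logZ}}]
For a real vector $u$ indexed by blocks, let $\tilde u$ be the associated symmetric function on $[n]^r$, set to zero on tuples with repetitions. Give $[n]^r$ the uniform probability measure. Then $N\|\tilde u\|^2\le|u|^2$, where $|\cdot|$ is the Euclidean norm.

Let $M_i$ be the operator that averages over coordinate $i$, and put $\Pi_i=M_i\prod_{j\ne i}(\mathrm{Id}-M_j)$. The $\Pi_i$ are mutually orthogonal projections of rank at most $n^{r-1}$. By the symmetry of $\tilde u$, the norms $\|\Pi_i\tilde u\|$ are all equal. Hence
\[
u^\top Qu:=\kappa N\|\Pi_r\tilde u\|^2
\]
defines a positive semidefinite matrix $Q$ of rank at most $n^{r-1}$, with $2\|Q\|\le2\kappa/r=1-1/(2r)$.

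Expanding the product gives $\Pi_r=\sum_{J\subseteq[r-1]}(-1)^{r-1-|J|}\prod_{i\in[r]\setminus J}M_i$. So $\kappa\ip{\tilde\sigma}{\Pi_r\tilde\sigma}$ is the average of the expression defining $\phi^*$, evaluated on $\tilde\sigma$, over all maps $[2r]\to[n]$. All but an $O(1/n)$ fraction of these maps are injective. Thus $\theta(\sigma)=\sigma^\top Q\sigma+O(N/n)$, uniformly in $\sigma$.

Let $\sigma$ be uniform, and let $\xi$ be a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$,
\[
\E e^{\sigma^\top Q\sigma}=\E e^{\sigma^\top(2Q)^{1/2}\xi}\le\E e^{\xi^\top Q\xi}
=\det(\mathrm{Id}-2Q)^{-1/2}\le(2r)^{n^{r-1}/2}.
\]
Therefore $A_n\le N\ln2+O(N/n)$, with a constant that depends only on $r$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:plant}}]
Choose $\delta>0$ with $\delta^2=1/(16(d+r^4))$, so that $r\delta\le1/4$. Give each $(r-1)$-set $S$ an independent uniform sign $z_S$. Given these signs, draw the spins independently with
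\[
\E[\sigma_e\mid z]=\delta\sum_{S\text{ a facet of }e}z_S .
\]
Let $\mu$ be the law of the spins. Two distinct blocks have correlation $\delta^2$ if they share a facet, and $0$ otherwise. Only $J=[r-1]$ contributes to the expectation of $\phi^*$, so $\E_\mu\theta=N\kappa\delta^2$.

Fix a block $e$. Let $Z$ consist of all signs other than those on the facets of $e$. For a facet $S$ of $e$, let $d_S$ count the parents that contain $S$, and put $m_S=\E[z_S\mid Z,\sigma_{\pa(e)}]$. A parent contains at most one facet of $e$. Given $Z$, the $r$ groups formed by a sign $z_S$ and the parents containing $S$ are therefore independent of each other and of the remaining parents. So the $m_S$ are conditionally independent with mean zero.

A spin of mean $m$ has entropy $\ln2-\sum_{j\ge1}m^{2j}/(2j(2j-1))$. The coefficients for $j\ge2$ sum to $\ln2-1/2<1/4$. Its entropy thus lies between
\begin{equation}\label{eq:spin}
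\ln2-m^2/2-m^4/4\qquad\text{and}\qquad\ln2-m^2/2 .
\end{equation}

Given $Z$ and $z_S$, the parents containing $S$ are independent. Each has mean $\beta+\delta z_S$, where $\beta$ depends on the parent and on $Z$, and $|\beta|\le1/2$. The relative entropy of such a spin with respect to a spin of mean $\beta$ is at most the $\chi^2$-divergence, which is $\delta^2/(1-\beta^2)\le4\delta^2/3$. Mutual information is at most the average relative entropy to any fixed reference law. Using the upper estimate in (\ref{eq:spin}), we get
\[
\E m_S^2\le2I(z_S;\sigma_{\pa(e)}\mid Z)\le3d_S\delta^2 .
\]

The mean of $\sigma_e$ given $Z$ and its parents is $m=\delta\sum_Sm_S$. Apply the last bound to a facet with $d_S=d(e)$, and the bound $m_S^2\le1$ to the other facets. This gives $\E m^2\le\delta^2(r-1+3d(e)\delta^2)$. Also $|m|\le r\delta$. Conditioning on $Z$ can only lower the entropy, so (\ref{eq:spin}) yields
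\[
H_\mu(\sigma_e\mid\sigma_{\pa(e)})\ge\ln2-\frac{r-1}2\,\delta^2-\Bigl(\frac32d(e)+\frac{r^4}4\Bigr)\delta^4 .
\]
Average over $e$ and add $\kappa\delta^2$. The result is at least
\[
\ln2+\frac{\delta^2}4-2(d+r^4)\delta^4=\ln2+\frac1{128(d+r^4)}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:descent}}]
We first record uniform bounds. There is a constant $L\ge1$ such that, for every probability field $u$ and centered field $u'$,
\begin{equation}\label{eq:L}
\|\nabla f(u)\|_\infty\le L,\qquad
\|\nabla^2f(u)u'\|_\infty\le L\|u'\|_\infty,\qquad
\|\nabla^2f(u)u'\|\le L\|u'\| .
\end{equation}
The first bound is immediate from (\ref{eq:grad}). Differentiating (\ref{eq:grad}) shows that each coordinate of $\nabla^2f(u)u'$ is a sum of boundedly many conditional expectations, each of one entry $u'(y,a_I)(\omega)$ times a bounded factor. This gives the second bound. The third follows from Jensen's inequality, because $(y,a_I)$ has the same law as $(y,b)$.

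By (\ref{eq:iter}) and (\ref{eq:L}), $\|g_t\|_\infty\le2L^2$. So $\|\lambda_t\|_\infty\le2L^2$ for every $t$ and every choice of $\eta\in(0,1]$. Fix $t$, and write $\lambda=\lambda_t$ and $g=g_t$. All entries of $q=\mathrm{softmax}(\lambda)$ are at least $\gamma=e^{-4L^2}/|\Omega|$.

Next we bound the gradient of $\Phi$. At $q$, along centered directions, this gradient is $h=\nabla f(q)-\lambda$, and $\|h\|_\infty\le3L^2$. Let
\[
\zeta=\min\Bigl\{\frac\gamma{6L^2},\ \frac1{L+2/\gamma}\Bigr\}.
\]
The segment from $q$ to $q+\zeta h$ consists of probability fields with entries at least $\gamma/2$. On it, the Hessian of $\Phi$ has norm at most $L+2/\gamma$. Hence
\begin{equation}\label{eq:h}
\psi\ge\Phi(q+\zeta h)\ge\Phi(q)+\frac\zeta2\|h\|^2 .
\end{equation}

Now put
\[
R^2=\int_0^1\|\nabla^2f(q+\alpha\Delta)\Delta\|^2\,d\alpha,\qquad W=\ip{g-\lambda}\Delta .
\]
Since $\E H(q)=\E\Lambda(\lambda)-\ip\lambda q$, we have $F(\lambda)-\Phi(q)=f(x)-f(q)-\ip\lambda\Delta$. The fundamental theorem of calculus and the self-adjointness of $\nabla^2f$ give $\ip g\Delta=f(x)-f(q)+R^2$. Therefore
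\begin{equation}\label{eq:W}
W=\bigl(F(\lambda)-\psi\bigr)+\bigl(\psi-\Phi(q)\bigr)+R^2 .
\end{equation}
All three terms are nonnegative under the hypothesis of the lemma.

For every $\alpha\in[0,1]$, integration and the Cauchy--Schwarz inequality give $\|\nabla f(q+\alpha\Delta)-\nabla f(q)\|\le R$. Recall that $\lambda_0=\nabla f(q+\Delta)$. Together with (\ref{eq:L}), this shows that
\[
\|\lambda-\lambda_0\|\le\|h\|+R,\qquad\|g-\lambda\|\le\|h\|+(1+L)R .
\]
By (\ref{eq:h}) and (\ref{eq:W}), the squares of both left sides are at most $C_2W$, where $C_2=4/\zeta+2(1+L)^2$.

Take $\eta=1/C_2$. The gradient of $F$ at $\lambda$ is $-\Delta$, and the Hessian of $F$ is at most the identity. So
\[
F(\lambda_{t+1})\le F(\lambda)-\eta W+\frac{\eta^2}2\,C_2W=F(\lambda)-\frac W{2C_2}.
\]
Finally, $F(\lambda)-\psi+\|\lambda-\lambda_0\|^2\le(1+C_2)W\le2C_2W$. The lemma holds with $c_1=1/(4C_2^2)$.
\end{proof}

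\begin{proof}[\textbf{Proof of Lemma \ref{lem:local}}]
Constants and the coordinates of $x$ are local, with patterns of size zero. We check three closure properties.

\emph{Sums and products.} Join independent estimators at a common root, using disjoint fresh constants. Given $(y,b)$ their outputs are independent. So finite linear combinations and products of local functions are local. Linear combinations of blind functions are blind.

\emph{Extension.} Suppose that a local function $u_I$ is given for each $r$-set $I\subseteq[v]$ other than $[r]$. Then
\[
(y,b)\longmapsto\E\Bigl[\prod_{I\ne[r]}u_I(y,a_I)\Bigm|y,\ a_{[r]}=b\Bigr]
\]
is blind. To estimate it, take one step at the root, attach an independent estimator of $u_I$ at each new block $I$, and multiply the outputs. Given $y$ and the labels of the first $v$ constants, these outputs are independent with means $u_I(y,a_I)$. The estimator attached at $I$ involves only $I$ and its own fresh constants. Since $I$ misses a constant of the root, it does not read the root variable.

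\emph{Softmax.} Let $u$ have independent estimates $\hat u_i\in[-M,M]$, with $M>0$. If $P$ is an independent Poisson variable of mean $2M$, then
\[
e^M\,\E\prod_{i=1}^P\frac{\hat u_i+M}{2M}=e^u .
\]
So $e^u$ is local and has a nonnegative estimator. Next let $u$ have independent estimates $\hat u_i\in[0,M]$. If $P$ is independent and $\Pr(P=j)=M^j/(M+1)^{j+1}$ for $j\ge0$, then
\[
\E\prod_{i=1}^P\Bigl(1-\frac{\hat u_i}M\Bigr)=\frac1{1+u}.
\]
Both products are bounded. In both cases $P$ has finite second moment, and hence so does the total size of the pattern. Since
\[
\mathrm{softmax}(\lambda)(\omega)=\Bigl(1+\sum_{\omega'\ne\omega}e^{\lambda(\omega')-\lambda(\omega)}\Bigr)^{-1},
\]
the softmax of a field with local coordinates has local coordinates.

By (\ref{eq:grad}), if $u$ and $u'$ have local coordinates, then the coordinates of $\nabla f(u)$ and $\nabla^2f(u)u'$ are linear combinations of extensions. In particular, $\lambda_0$ has blind coordinates. If $\lambda_t$ has blind coordinates, then $q$ and $\Delta$ have local ones. The integrand in (\ref{eq:iter}) is a polynomial in $\alpha$, and each coordinate of each coefficient is a finite linear combination of extensions of local functions. So $g_t$ and $\lambda_{t+1}$ have blind coordinates. Induction up to $T$, followed by one more linear combination, completes the proof.
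\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:predict}}]
Join at a common root the blind estimators for all coordinates of all the fields in Lemma \ref{lem:finite}. Call the resulting random pattern, with its estimators, a \emph{petal}. Its law depends only on $\phi$. Let $\bar s\ge1$ be an upper bound on its expected size, and put $m=\lfloor s/(2\bar s)\rfloor$. If $m=0$, then $s$ is bounded, and the pattern of size zero suffices by (\ref{eq:trivial}). So assume $m\ge1$.

Join $m$ independent petals at a common root. Call the outcome \emph{good} if the total size is at most $s$. By Chebyshev's inequality it is good with probability $1-O(1/m)$. Let $\pi_s$ be the law of the combined pattern, replaced by the pattern of size zero when the outcome is not good.

Fix $K$ and $\tau$. By Lemma \ref{lem:finite}, one of the fields estimated by a petal satisfies $F(\lambda)\le\psi$. Draw $y\sim\tau$ and a uniform injective $b\in[K]^r$, independently of the petals. If the outcome is good, extend $b$ to a uniformly random injective labeling of the combined pattern. This is possible because $K\ge r+s(v-r)$. Otherwise, label the fresh constants independently and uniformly. Let $\hat\lambda_i$ be the estimate of $\lambda$ from petal $i$, and let $\hat\lambda$ be their average.

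We compare sampling with and without replacement, as in \cite{DF}, but for at most two petals at a time. Condition on $y$, $b$ and all the petals. If two of them have sizes $t$ and $t'$, their labels are within total variation distance $(r+v(t+t'))^2/K$ of independent uniform labels. This is true whether or not the outcome is good. Now average over the petals, whose sizes have finite second moment. Given $(y,b)$, the law of $(\hat\lambda_i,\hat\lambda_j)$ for $i\ne j$ is within $O(1/K)$ of the law of two independent unbiased estimates of $\lambda(y,b)$. The same argument applies to a single petal. All estimates are bounded, so uniformly in $(y,b)$,
\[
\bigl|\E[\hat\lambda\mid y,b]-\lambda(y,b)\bigr|=O(1/K),\qquad
\E\bigl[\,|\hat\lambda-\lambda(y,b)|^2\bigm|y,b\,\bigr]=O(1/m+1/K).
\]

As a function of $u\in\R^\Omega$, the log loss $\Lambda(u)-u(y^b)$ is nonnegative, has bounded gradient, and has Hessian at most the identity. Replacing $\lambda(y,b)$ by $\hat\lambda$ therefore increases its expectation by at most $O(1/m+1/K)$. Replacing the injective tuple $b$ by a uniform one changes the expected loss of $\lambda$ by $O(1/K)$, since $\lambda$ is bounded. Likewise $\E_\tau\phi=f(x)+O(1/K)$. Hence
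\begin{equation}\label{eq:loss}
\E_\tau\phi+\E\bigl[\Lambda(\hat\lambda)-\hat\lambda(y^b)\bigr]\le F(\lambda)+O(1/m+1/K).
\end{equation}

Condition on a good outcome, with combined pattern $\Gamma$. The variables of $\Gamma$ then have their law under $\tau$, and $\hat\lambda$ is a function of the non-root variables. Its expected log loss is consequently at least $h_\Gamma(\tau)$. Outcomes that are not good have nonnegative loss, and they contribute at most $O(1/m)\ln|\Omega|$ to $\E_{\pi_s}h_\Gamma(\tau)$. Combining this with (\ref{eq:loss}) and (\ref{eq:psi}) gives
\[
\E_\tau\phi+\E_{\Gamma\sim\pi_s}h_\Gamma(\tau)\le\psi+O(1/m+1/K)\le\frac{A_n}N+O(1/s),
\]
because $m\ge s/(4\bar s)$ and $K\ge s$.
\end{proof}

\end{document}
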